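# INERTIAL FORWARD-BACKWARD SPLITTING WITH A POINTWISE SAFEGUARD: ACCELERATION IN $L^q$ FOR A CLASS OF ACCRETIVE SUBDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let $A=\nabla g$ and $B=\partial h$, where $g$ and $h$ are convex on $L^2(\mu)$. Suppose that a forward step and the resolvent are nonexpansive in the $L^p$ norm for one $p\in[1,\infty]$, $p\ne2$. For every $q$ strictly between $p$ and its conjugate $p'$, we construct an inertial forward-backward method whose $L^q$ residual after $N$ steps is $O(RN^{-2}\ln^2N)$. Here $R$ is the $L^q$ distance from the starting point $x_0\in L^2$ to a zero of $A+B$. The constant depends only on $p$, $q$ and the step size. The method deletes those values of the momentum variable that fall into certain gaps. For $q\neq2$, no method confined to Krylov spaces on linear problems attains this rate, however its inertial and anchoring coefficients are chosen. Among zero-respecting methods the exponent $2$ is optimal, and it drops to $1$ at $q=p$ and $q=p'$.

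*Keywords*: inertial term; forward-backward splitting; accretive operator; acceleration; Lebesgue space

*MSC 2020*: 47H06, 47J25, 65K05, 90C25

## 1. Introduction

Let $A$ be a single-valued and $B$ a set-valued accretive operator in a real Banach space. We are concerned with the inclusion

$$0\in Ax+Bx. \tag{1.1}$$

The forward-backward method for (1.1) iterates the map $J_r^B(I-rA)$, where $J_r^B=(I+rB)^{-1}$. López et al. [15] proved strong convergence of a Halpern-type version in a class of spaces that contains $L^p$, $1<p<\infty$.

Cholamjiak and Shehu [9] added the inertial step of Alvarez and Attouch [1]. Apart from error terms, their scheme is

$$y_n=x_n+\beta_n(x_n-x_{n-1}),\qquad x_{n+1}=\alpha_nx_0+(1-\alpha_n)J^B_{r_n}(y_n-r_nAy_n). \tag{1.2}$$

They proved strong convergence under a safeguard that forces $\beta_n\|x_n-x_{n-1}\|=o(\alpha_n)$. They also observed a speed-up on convex minimization problems in Hilbert spaces. Their theorem contains no rate, so it leaves open whether inertia accelerates anything in a non-Hilbert norm.

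The known rates are as follows. In any normed space, averaged nonexpansive iterations have residual $O(N^{-1/2})$ [10], and Halpern's iteration has residual $O(N^{-1})$ [21]. For general nonexpansive maps the order $N^{-1}$ cannot be improved, even in Hilbert spaces [11], [19]; see [6] for recent sharp results. When $A$ and $B$ are subdifferentials in a Hilbert space, Nesterov's inertia [16], [4] combined with regularization [17] gives the order $N^{-2}$ up to logarithms.

Accelerated methods for other norms [12] assume that the gradient is Lipschitz from the space into its dual, which is a different setting from (1.1). Momentum has also been used for reversible Markov chains [13], through spectral arguments. Transferring such $L^2$ estimates to another norm brings in the dimension and the measure. We know of no rate of order $N^{-2+o(1)}$ for the problems below in $L^q$, $q\ne2$, that is uniform in the measure space.

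**Contribution.** We assume that $A$ and $B$ are convex subdifferentials in $L^2$. We also assume that a forward step and the resolvent are nonexpansive in one $L^p$ norm, $p\ne2$. The second condition is what the hypotheses of [9] provide in $L^p$.

▷ For $q$ strictly between $p$ and $p'$, we obtain the $L^q$ residual $O(N^{-2}\ln^2N)$ from any point of $L^2$ at finite $L^q$ distance from a solution. The constant does not depend on the measure space. At the cost of a factor $(\ln\ln N)^2$, the iterates also converge strongly (Theorem 3.1). The safeguard acts on each value of the momentum variable, and not on its norm.

▷ For such $q\ne2$, scalar coefficients cannot achieve this. A method confined to Krylov spaces on linear problems, such as (1.2) with $x_1=x_0$, has worst-case rate exponent at most

$$\gamma_*=2-\frac2\pi\arcsin\frac{|1/q-1/2|}{|1/p-1/2|}<2. \tag{1.3}$$

This holds even for adaptively chosen coefficients (Theorem 5.1).

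▷ Among zero-respecting methods, which include ours, the exponent $2$ is optimal. For $q\in\{p,p'\}$ none of them improves on the order $N^{-1}$ (Theorem 5.2).

The one-step estimate and the use of regularization come from Nesterov's work. The weights $c_j$ in Lemma 3.2 are modelled on Tao's frequency envelopes [23]. To our knowledge, the pointwise safeguard and its analysis are new.

## 2. Preliminaries

Let $(\Omega,\mu)$ be a $\sigma$-finite measure space. All function spaces are real, $\|\cdot\|_s$ is the norm of $L^s(\mu)$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2$. We write $I_p$ for the closed interval with endpoints $p$ and $p'$.

A map $\Gamma\colon L^2\to L^2$ is *$L^s$-nonexpansive* if $\|\Gamma x-\Gamma y\|_s\le\|x-y\|_s$ for all $x,y\in L^2$. Infinite values are allowed in such inequalities.

**Lemma 2.1.** *Let $\Gamma$ be the gradient of a $C^1$ function on $L^2$. If $\Gamma$ is $L^p$-nonexpansive, then it is $L^s$-nonexpansive for all $s\in I_p$.*

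Proof. Fix $x\in L^2$. Let $V$ be spanned by the indicators of finitely many disjoint sets of finite positive measure. The orthogonal projection $E$ onto $V$ is contractive in every $L^s$ norm. Hence $u\mapsto E\Gamma(x+u)$ is an $L^p$-nonexpansive gradient on $V$, and so are its mollifications.

The derivative of a mollification is symmetric and has $L^p$ operator norm at most $1$. By duality and the Riesz–Thorin theorem, its $L^s$ operator norm is at most $1$ for $s\in I_p$. Integrating along segments and removing the mollification gives

$$|\langle\Gamma(x+u)-\Gamma x,w\rangle|\le\|u\|_s\|w\|_{s'},\qquad u,w\in V.$$

Any two integrable simple functions belong to some such $V$. Every $u\in L^2$ is an $L^2$ limit of simple functions dominated by $|u|$. Pass to this limit and take the supremum over $w$. □

The next lemma is the standard estimate for Nesterov's method (see [16], [3]). We prove it because we need it for an arbitrary pair $(u,z)$.

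**Lemma 2.2.** *Let $0<\alpha<1$ and $\tau=\sqrt\alpha$. Let $F=F_1+F_2$ on $L^2$, where $F_1$ is $\alpha$-strongly convex with $1$-Lipschitz gradient and $F_2$ is proper, convex and lower semicontinuous. Let $w$ minimize $F$, and put*

$$\mathcal E(u,z)=\frac2\alpha\big(F(u)-F(w)\big)+\|z-w\|_2^2.$$

*For $u\in\operatorname{dom}F$ and $z\in L^2$, set*

$$y=\frac{u+\tau z}{1+\tau},\qquad u^+=\operatorname{prox}_{F_2}(y-\nabla F_1(y)),\qquad \zeta=u+\frac{u^+-u}\tau.$$

*Then $\mathcal E(u^+,\zeta)\le(1-\tau)\mathcal E(u,z)$.*

Proof. The point $u^+$ minimizes the $1$-strongly convex function
$$\xi\mapsto F_1(y)+\langle\nabla F_1(y),\xi-y\rangle+\tfrac12\|\xi-y\|_2^2+F_2(\xi),$$
which lies between $F(\xi)$ and $F(\xi)+\frac{1-\alpha}2\|\xi-y\|_2^2$. Therefore

$$F(u^+)+\tfrac12\|u^+-\xi\|_2^2\le F(\xi)+\tfrac{1-\alpha}2\|y-\xi\|_2^2\qquad\text{for all }\xi .$$

Take $\xi=(1-\tau)u+\tau w$. Then $u^+-\xi=\tau(\zeta-w)$ and $y-\xi=\tau\,\frac{(z-w)+\tau(u-w)}{1+\tau}$. Hence

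$$\tfrac{1-\alpha}2\|y-\xi\|_2^2\le\tfrac\alpha2(1-\tau)\big(\|z-w\|_2^2+\tau\|u-w\|_2^2\big).$$

Strong convexity gives $F(\xi)\le(1-\tau)F(u)+\tau F(w)-\frac\alpha2\tau(1-\tau)\|u-w\|_2^2$. On substituting both bounds, the terms with $\|u-w\|_2^2$ cancel and the claim follows. □

For $1<a<2<b<\infty$ and $\Delta\ge1$, define

$$\theta_-=\Delta^{-1/(2-a)},\qquad\theta_+=\Delta^{1/(b-2)},\qquad \chi(t)=\begin{cases}t,&\theta_-\le|t|\le\theta_+,\\0,&\text{otherwise.}\end{cases} \tag{2.1}$$

**Lemma 2.3.** *Let $\eta=\frac12\theta_-\Delta^{-1/2}$. For all real $t,e,w$:*

(i) $|\chi(t+e)-w|\le|t-w|+\Delta^{-1/2}\big(|t|+|w|+|w|^{a/2}+|2w|^{b/2}\big)+2\theta_+\mathbf 1_{\{|e|>\eta\}}$;

(ii) $|\chi(t)-w|^s\le2^b\big(\Delta|\chi(t)-w|^2+|w|^s\big)$ *for $s\in\{a,b\}$.*

Proof. (i) Put $\omega=\min\{|w|,\theta_-\}+|w|\mathbf 1_{\{|w|>\theta_+/2\}}$. By (2.1),
$$\omega\le\Delta^{-1/2}\big(|w|^{a/2}+|2w|^{b/2}\big).$$
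For every real $t'$ we have

$$|\chi(t')-w|\le|t'-w|+\omega. \tag{2.2}$$

Indeed, if $|t'|<\theta_-$, then $|w|-|t'-w|\le\min\{|w|,\theta_-\}$. If $|t'|>\theta_+$, then $|w|\le|t'-w|$ or $|w|>\theta_+/2$. In the remaining case $\chi(t')=t'$.

If $|e|>\eta$, the left side of (i) is at most $\theta_++|w|\le2\theta_++\omega$. Now let $|e|\le\eta$. If $|t+e|<\theta_-$ and $|w|\le\theta_-$, the left side equals $|w|\le\omega$. Otherwise $|t|+|w|\ge\theta_-/2$, so $|e|\le\Delta^{-1/2}(|t|+|w|)$. Then (2.2) with $t'=t+e$ gives (i).

(ii) Let $D=|\chi(t)-w|$. The claim is clear if $D\le2|w|$. Otherwise $0<D/2\le|\chi(t)|\le2D$. Hence $\theta_-/2\le D\le2\theta_+$, and so $D^{s-2}\le2^b\Delta$. □

## 3. Approximation method

**Assumption 3.1.**

(a) $A=\nabla g$ and $B=\partial h$, where $g\colon L^2\to\mathbb R$ is convex and $C^1$, and $h\colon L^2\to(-\infty,\infty]$ is proper, convex and lower semicontinuous.

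(b) For some $p\in[1,\infty]\setminus\{2\}$ and $r>0$, the maps $I-4rA$ and $J_r^B$ are $L^p$-nonexpansive.

(c) The set $S=(A+B)^{-1}(0)$ is nonempty.

The factor $4$ only fixes a convenient step size. Condition (b) holds for small $r$ when $B$ is accretive and $A$ is inverse strongly accretive in the $L^p$ norm, as in [9], [15].

Replacing $A,B$ by $rA,rB$, **we take $r=1$** and write $J=J_1^B$. For the original operators, residual bounds are to be divided by $r$.

**Assumption 3.2.**

(i) The exponent $q$ lies strictly between $p$ and $p'$. The numbers $a,b\in I_p$ satisfy $1<a<\min\{2,q\}$ and $\max\{2,q\}<b<\infty$.

(ii) $x_0\in L^2$, $x^*\in S$ and $R=\|x_0-x^*\|_q<\infty$.

(iii) $m\ge m_0$ is an integer, where $m_0=m_0(a,b,q)$ is given by Lemma 3.3.

(iv) $\{\ell_k\}$ is a nondecreasing sequence of integers with $\ell_k\ge3qm^2$.

The method works with pairs $(x,v)$ such that $v\in(A+B)x$. Its basic cycle reduces the anchored residual $v+\alpha(x-x_0)$ by a fixed factor.

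**Algorithm 3.1** (one cycle)

*Step 0*: Given $\alpha\in(0,\frac12]$ and a pair $(x,v)$, set

$$\rho=v+\alpha(x-x_0),\quad \tau=\sqrt\alpha,\quad P=1/\alpha,\quad\Delta=P^m,\quad Q=\Delta^m,\quad n_*=\lceil\tau^{-1}\ln\Delta\rceil .$$

*Step 1*: For $i=0,\dots,m^2-1$, let $\Omega_i$ be the set on which $P^iQ^j\le|\rho|<P^{i+1}Q^j$ for some $j\in\mathbb Z$. Choose $i$ to maximize $\int_{\Omega_i}|\rho|^q\,d\mu$. With $\chi$ from (2.1), put

$$f=-\rho\mathbf 1_{\Omega_i},\qquad\lambda_j=P^iQ^j,\qquad\sigma(t)=\sum_{j\in\mathbb Z}\lambda_j\chi(t/\lambda_j).$$

*Step 2*: Write $G(u,f)=J\big(x+(1-\alpha)u-A(x+u)+v+f\big)-x$. Starting from $u_0=z_0=0$, compute for $0\le n<n_*$

$$\begin{cases}y_n=(u_n+\tau z_n)/(1+\tau),\\ u_{n+1}=G(y_n,f),\\ \zeta_{n+1}=u_n+(u_{n+1}-u_n)/\tau,\\ z_{n+1}=\sigma\circ\zeta_{n+1}.\end{cases} \tag{3.1}$$

*Step 3*: With $z=z_{n_*}$, return

$$x^+=x+G(z,f),\qquad v^+=x+(1-\alpha)z-A(x+z)+v+f-x^++Ax^+ .$$

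**Algorithm 3.2**

*Step 0*: Set $x_1=J(x_0-Ax_0)$, $v_1=(I-A)x_0-(I-A)x_1$ and $k:=2$.

*Step 1*: Starting from $(x_{k-1},v_{k-1})$, perform $\ell_k$ consecutive cycles with $\alpha=\alpha_k:=2^{-k}$. Call the result $(x_k,v_k)$.

*Step 2*: Increase $k$ by one and return to Step 1.

Remark 3.1. (a) We take $m_0>\frac1{2-a}+\frac1{b-2}$, so the bands $[\theta_-\lambda_j,\theta_+\lambda_j]$ are disjoint. Thus $\sigma$ keeps a value whose modulus lies in a band and replaces every other value by zero.

(b) Without $\sigma$, (3.1) is the usual inertial scheme $y_n=u_n+\beta(u_n-u_{n-1})$ with $\beta=(1-\tau)/(1+\tau)$.

(c) Inertia can gradually turn small values on a large set into large values on a small set, which the $L^2$ energy does not detect. The gaps between the bands interrupt this process. We show that (3.1) behaves like a family of almost independent Hilbert space iterations, one for each band, which share every evaluation of $A$ and $J$.

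**3.1. Convergence analysis.** Assumptions 3.1 and 3.2 are in force. The proximal map $J$ is the gradient of a $C^1$ function [2]. By Lemma 2.1, $J$ and $I-4A$ are therefore $L^s$-nonexpansive for all $s\in I_p$. In each of these norms $A$ is $\frac12$-Lipschitz. Moreover, for $0\le\alpha\le\frac12$,

$$(1-\alpha)I-A=(\tfrac34-\alpha)I+\tfrac14(I-4A)\quad\text{is $(1-\alpha)$-Lipschitz.} \tag{3.2}$$

Since $v\in(A+B)x$, we have $G(0,0)=0$. By (3.2),

$$\|G(u,f)-G(u',f')\|_s\le(1-\alpha)\|u-u'\|_s+\|f-f'\|_s,\qquad s\in I_p. \tag{3.3}$$

**Lemma 3.1.** *For $0<\alpha\le\frac12$, the map $W_\alpha=(A+B+\alpha I)^{-1}$ is defined and single-valued on $L^2$. It satisfies $\|W_\alpha\xi-W_\alpha\xi'\|_s\le\|\xi-\xi'\|_s/\alpha$ for $s\in I_p$.*

Proof. The relation $\xi\in(A+B+\alpha I)y$ says that $y$ is a fixed point of the $L^2$ contraction $y\mapsto J((1-\alpha)y-Ay+\xi)$. Iterate this contraction from $W_\alpha\xi'$. By (3.2) and induction, the iterates stay within $L^s$ distance $\|\xi-\xi'\|_s/\alpha$ of $W_\alpha\xi'$. A subsequence converges almost everywhere to $W_\alpha\xi$, and the bound passes to the limit. □

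The next lemma is the main step.

**Lemma 3.2.** *There are $C,c,m_1>0$, depending only on $a,b,q$, with the following property. If $m\ge m_1$ and $\rho\in L^q$ in Algorithm 3.1, then*

$$\|z_{n_*}-G(z_{n_*},f)\|_q\le P^{\,C-cm}\|f\|_q.$$

Proof. If $f=0$, all iterates vanish, so let $f\ne0$. The constants $C,c>0$ may change from line to line. They, and the meaning of "$m$ large", depend only on $a,b,q$. Since $P\ge2$, constant factors can be absorbed into $P^C$. Put $\delta=\min\{q-a,b-q\}$, and take $m$ so large that the bands are disjoint and $Q^\delta\ge4$.

*Step 1: norms adapted to the bands.* Let $f_j=f\mathbf 1_{\{\lambda_j\le|f|<P\lambda_j\}}$, so that $f=\sum_jf_j$. Put

$$c_j=\sum_{l\in\mathbb Z}2^{-|l-j|}\|f_l\|_q^q>0 .$$

Then $\|f_j\|_q^q\le c_j$, $c_l\le2^{|l-j|}c_j$ and $\sum_jc_j=3\|f\|_q^q$.

Let $\mu_j=\lambda_j^qc_j^{-1}\mu$, and let $|u|_{s,j}$ be the norm of $u/\lambda_j$ in $L^s(\mu_j)$. That is, $|u|_{s,j}^s=\lambda_j^{q-s}c_j^{-1}\|u\|_s^s$. It follows that

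$$\begin{aligned}|u|_{a,j}^a&\le\big(2Q^{-(q-a)}\big)^{l-j}|u|_{a,l}^a&&(l>j),\\ |u|_{b,j}^b&\le\big(2Q^{-(b-q)}\big)^{j-l}|u|_{b,l}^b&&(l<j).\end{aligned} \tag{3.4}$$

The map $G(\cdot,f_j)$ is the proximal gradient step of Lemma 2.2 for the function

$$F^j(u)=\Big[g(x+u)+\tfrac\alpha2\|u\|_2^2-\langle v+f_j,u\rangle\Big]+h(x+u).$$

The minimizer of $F^j$ is $w_j=W_\alpha(v+\alpha x+f_j)-W_\alpha(v+\alpha x)$. We have $\mu_j\{f_j\ne0\}\le|f_j|_{q,j}^q\le1$. Together with Lemma 3.1, this gives

$$|f_j|_{s,j}\le P,\qquad|w_j|_{s,j}\le P^2\qquad(a\le s\le b). \tag{3.5}$$

*Step 2: one comparison sequence for each band.* Put $z_0^j=0$ and $z_n^j=\lambda_j\chi(\zeta_n/\lambda_j)$ for $n\ge1$. Then $z_n=\sum_jz_n^j$, and the terms have disjoint supports. Define $u_0^j=0$ and

$$u_{n+1}^j=G\Big(\frac{u_n^j+\tau z_n^j}{1+\tau},f_j\Big),\qquad\zeta_{n+1}^j=u_n^j+\frac{u_{n+1}^j-u_n^j}\tau .$$

Let $\mathcal E^j$ be the energy of Lemma 2.2 for $F^j$, and set

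$$E_n^j=\big(\lambda_j^{q-2}c_j^{-1}\mathcal E^j(u_n^j,z_n^j)\big)^{1/2}\ \ge\ |z_n^j-w_j|_{2,j}.$$

Since $-f_j\in\partial F^j(0)$, we have $F^j(0)-F^j(w_j)\le\langle f_j,w_j\rangle$. Thus $E_0^j\le2P^2$ by (3.5). We prove by induction on $n\le n_*$ that

$$E_\nu^j\le3P^2\qquad\text{for all }j\in\mathbb Z\text{ and }0\le\nu\le n. \tag{3.6}$$

*Step 3: interaction between bands.* Assume (3.6) for some $n$. Then $|z_\nu^j|_{2,j}\le4P^2$ for $\nu\le n$. On the support of $z_\nu^j$ we have $|z_\nu^j/\lambda_j|^{s-2}\le\Delta$ for $s=a,b$. Hence

$$|z_\nu^j|_{s,j}^s\le P^C\Delta,\qquad s=a,b.$$

Summing (3.4) over disjoint supports gives

$$\Big|\sum_{l>j}z_\nu^l\Big|_{a,j}^a\le P^C\Delta Q^{-(q-a)},\qquad\Big|\sum_{l<j}z_\nu^l\Big|_{b,j}^b\le P^C\Delta Q^{-(b-q)}. \tag{3.7}$$

By (3.5), the same bounds hold with $f_l/\alpha$ in place of $z_\nu^l$.

Regard the first two lines of (3.1) as a recursion driven by the data $(z_0,\dots,z_n,f)$. Suppose that each $z_\nu$, and also $f/\alpha$, is changed by at most $D$ in $L^s$. By (3.3) and induction, each of $u_0,\dots,u_{n+1}$ then changes by at most $D$ in $L^s$.

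Apply this twice. First delete from the data all components with $l>j$, using $s=a$. Then delete those with $l<j$, using $s=b$. The remaining data generate $u_\nu^j$. Since $2/\tau\le P^2$, for $n<n_*$ we obtain $\zeta_{n+1}-\zeta_{n+1}^j=e'+e''$, where

$$|e'|_{a,j}^a\le P^C\Delta Q^{-(q-a)},\qquad|e''|_{b,j}^b\le P^C\Delta Q^{-(b-q)}. \tag{3.8}$$

The constant $C$ does not depend on $n$.

*Step 4: closing the induction.* Lemma 2.2 and (3.6) give $|\zeta_{n+1}^j|_{2,j}\le4P^2$. Apply Lemma 2.3 (i) pointwise with
$$t=\zeta_{n+1}^j/\lambda_j,\qquad e=(e'+e'')/\lambda_j,\qquad w=w_j/\lambda_j,$$
and take norms in $L^2(\mu_j)$. By (3.5),

$$|z_{n+1}^j-w_j|_{2,j}\le|\zeta_{n+1}^j-w_j|_{2,j}+P^C\Delta^{-1/2}+2\theta_+\,\mu_j\{|e|>\eta\}^{1/2}.$$

The numbers $P$, $\theta_+$ and $1/\eta$ are at most $\Delta^C$. By Chebyshev's inequality and (3.8), the last term is at most $\Delta^CQ^{-\delta/2}=\Delta^{C-\delta m/2}$. For large $m$ this is at most $\Delta^{-1/2}$.

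Lemma 2.2 and the triangle inequality in $\mathbb R^2$ now give

$$E_{n+1}^j\le(1-\tau)^{1/2}E_n^j+P^C\Delta^{-1/2}.$$

The same inequality holds at all earlier indices. Since $1-(1-\tau)^{1/2}\ge\tau/2$, it follows that

$$E_{n+1}^j\le2P^2(1-\tau)^{(n+1)/2}+P^C\Delta^{-1/2}. \tag{3.9}$$

For large $m$, the last term $P^{C-m/2}$ is at most $1$. This proves (3.6) for $n+1$.

*Step 5: return to $L^q$.* Write $z=z_{n_*}$ and $z^j=z_{n_*}^j$. By (3.9) and the choice of $n_*$,

$$|z^j-w_j|_{2,j}\le P^C\Delta^{-1/2}.$$

Lemma 2.3 (ii) then gives $|z^j-w_j|_{s,j}\le P^C$ for $s=a,b$. Since $a<q<b$, Hölder's inequality yields $|z^j-w_j|_{q,j}\le P^C\Delta^{-c}$.

Put $d=z-G(z,f)$ and $d^j=z^j-G(z^j,f_j)$. As $w_j=G(w_j,f_j)$, we have $|d^j|_{q,j}\le2|z^j-w_j|_{q,j}$. Delete the higher and then the lower components of $(z,f)$, as in Step 3. By (3.3) and (3.7), we get $d=d^j+e'+e''$ with new functions $e',e''$ that satisfy (3.8).

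The set $\{|d|>t\}$ is covered by the three sets on which one of these summands exceeds $t/3$ in modulus. Using Chebyshev's inequality for $e'$ and $e''$, we obtain

$$\begin{aligned}\int_{\lambda_jQ^{-1/2}}^{\lambda_jQ^{1/2}}t^{q-1}\mu\{|d|>t\}\,dt
&=c_j\int_{Q^{-1/2}}^{Q^{1/2}}t^{q-1}\mu_j\{|d|>\lambda_jt\}\,dt\\
&\le Cc_j\Big(|d^j|_{q,j}^q+Q^{(q-a)/2}|e'|_{a,j}^a+Q^{(b-q)/2}|e''|_{b,j}^b\Big)\\
&\le c_jP^C\big(\Delta^{-c}+\Delta Q^{-\delta/2}\big).\end{aligned}$$

For large $m$ the last expression is at most $c_jP^C\Delta^{-c}$. The intervals of integration cover $(0,\infty)$. Summing over $j$ gives $\|d\|_q^q\le P^C\Delta^{-c}\|f\|_q^q$, which proves the lemma because $\Delta=P^m$. □

**Lemma 3.3.** *There is $m_0=m_0(a,b,q)$ such that, for $m\ge m_0$ and $\rho\in L^q$, Algorithm 3.1 returns $v^+\in(A+B)x^+$ with*

$$\|v^++\alpha(x^+-x_0)\|_q\le\Big(1-\frac1{2qm^2}\Big)\|\rho\|_q.$$

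Proof. The definition of $J$ gives $v^+-Ax^+\in Bx^+$. With $T=(1-\alpha)I-A$, we have

$$v^++\alpha(x^+-x_0)=\rho+f+T(x+z)-Tx^+ .$$

The $m^2$ sets $\Omega_i$ partition $\{\rho\ne0\}$. By the choice of $i$,

$$\|\rho+f\|_q\le(1-m^{-2})^{1/q}\|\rho\|_q\le\Big(1-\frac1{qm^2}\Big)\|\rho\|_q.$$

By (3.2) and Lemma 3.2, $\|T(x+z)-Tx^+\|_q\le P^{C-cm}\|\rho\|_q$. For all large $m$ we have $P^{C-cm}\le2^{C-cm}\le1/(2qm^2)$. □

Let $N_k$ be the total number of evaluations of $A$ used to produce $(x_k,v_k)$. The number of evaluations of $J$ is smaller.

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold with $r=1$. Then Algorithm 3.2 produces $v_k\in(A+B)x_k$ with*

$$\|v_k\|_q\le14\cdot2^{-k}R,\qquad2^{k/2}\le N_k\le C\ell_k\,k\,2^{k/2}, \tag{3.10}$$

*where $C$ depends only on $m$. In particular:*

(i) *If $a,b,m$ are fixed in terms of $p,q$ and $\ell_k=\lceil3qm^2\rceil$, then*

$$\|v_k\|_q\le C_{p,q}\,\frac{\ln^2N_k}{N_k^2}\,\|x_0-x^*\|_q .$$

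*For $0<\varepsilon\le\frac12$, a residual of at most $\varepsilon R$ is reached within $C_{p,q}\,\varepsilon^{-1/2}\ln(1/\varepsilon)$ evaluations.*

(ii) *If $\ell_k\to\infty$, then $\|x_k-\Pi_Sx_0\|_q\to0$, where $\Pi_S$ is the metric projection of $L^2$ onto $S$. The choice $\ell_k=\lceil3qm^2+\ln k\rceil$ also gives $\|v_k\|_q=O\big(R(\ln N_k\,\ln\ln N_k)^2N_k^{-2}\big)$.*

Proof. For $k\ge1$ put $\alpha_k=2^{-k}$, $\rho_k=v_k+\alpha_k(x_k-x_0)$ and $\bar x_k=W_{\alpha_k}(\alpha_kx_0)$. We have $x^*=W_{\alpha_k}(\alpha_kx^*)$ and $x_k=W_{\alpha_k}(\alpha_kx_0+\rho_k)$. Lemma 3.1 gives

$$\|\bar x_k-x^*\|_q\le R,\qquad\|x_k-\bar x_k\|_q\le\|\rho_k\|_q/\alpha_k. \tag{3.11}$$

We claim that $\|\rho_k\|_q\le6\alpha_kR$. The map $J(I-A)$ is $L^q$-nonexpansive and fixes $x^*$. Hence $\|v_1\|_q\le\|x_1-x_0\|_q\le2R$, which gives the claim for $k=1$.

Suppose that the claim holds for $k$. Then $\|x_k-x_0\|_q\le8R$ by (3.11). Consequently

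$$\|v_k\|_q\le14\alpha_kR,\qquad\|v_k+\alpha_{k+1}(x_k-x_0)\|_q\le20\alpha_{k+1}R.$$

Applying Lemma 3.3 to each of the next $\ell_{k+1}$ cycles, we get

$$\|\rho_{k+1}\|_q\le20\exp\Big(-\frac{\ell_{k+1}}{2qm^2}\Big)\alpha_{k+1}R\le6\alpha_{k+1}R. \tag{3.12}$$

This proves the claim and the first bound in (3.10).

The initialization uses two evaluations of $A$. A cycle with $\alpha=2^{-k}$ uses $\lceil2^{k/2}mk\ln2\rceil+2$ of them. Summation gives the bounds on $N_k$. They imply $2^{-k}\le C(\ell_k\ln N_k)^2N_k^{-2}$, and the rates in (i) and (ii) follow.

Now let $\ell_k\to\infty$. By (3.11) and (3.12), $\|x_k-\bar x_k\|_q\to0$. It remains to prove that $\|\bar x_k-\Pi_Sx_0\|_q\to0$.

The operator $A+B$ is maximal monotone. Therefore $W_\alpha(\alpha y)\to\Pi_Sy$ in $L^2$ as $\alpha\to0$, for every $y\in L^2$ [2, Chapter 23]. If $y-x^*\in L^a\cap L^b$, then $W_\alpha(\alpha y)-x^*$ is bounded in $L^a$ and $L^b$ by Lemma 3.1. By Hölder's inequality it converges in $L^q$.

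Such points $y$ approximate $x_0$ in $L^q$ distance, and the maps $y\mapsto W_\alpha(\alpha y)$ are $L^q$-nonexpansive. Hence $\bar x_k-x^*$ is Cauchy in $L^q$. Its limit agrees with its $L^2$ limit $\Pi_Sx_0-x^*$. □

Remark 3.2. If $\Omega$ consists of $d$ atoms of equal mass, the Hilbert space method and the equivalence of norms give a bound like (i) with $\ln(dN)$ in place of $\ln N$. Theorem 3.1 removes all dependence on the dimension and the measure, and it uses no norm of $x_0-x^*$ other than $R$. Its constants are large, and we make no claim about practical performance. We do not know whether the logarithm can be removed.

## 4. Applications

In both applications Assumption 3.1 (b) holds with $p=\infty$, so every $q\in(1,\infty)$ is allowed.

Let $\mathcal K\ge0$ be a symmetric measurable kernel with $\int\mathcal K(\xi,\xi')\,d\mu(\xi')\le1$. Let $\psi\colon\mathbb R\to\mathbb R$ be even and convex, with $\psi(0)=0$ and $1$-Lipschitz derivative. The convex functional

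$$g_0(x)=\frac12\iint\mathcal K(\xi,\xi')\,\psi\big(x(\xi)-x(\xi')\big)\,d\mu(\xi)\,d\mu(\xi')$$

has a Lipschitz gradient on $L^2$, given by

$$(A_0x)(\xi)=\int\mathcal K(\xi,\xi')\,\psi'\big(x(\xi)-x(\xi')\big)\,d\mu(\xi').$$

The map $I-A_0$ is $L^\infty$-nonexpansive. To see this, let $d=x-y$ be bounded. There are difference quotients $t(\xi,\xi')\in[0,1]$ of $\psi'$ such that

$$\big((I-A_0)x-(I-A_0)y\big)(\xi)=\Big(1-\int\mathcal Kt\,d\mu(\xi')\Big)d(\xi)+\int\mathcal Kt\,d(\xi')\,d\mu(\xi').$$

The right side is an average of values of $d$.

**4.1. Application to signal recovery.** Let $y\in L^2$ be an observation, let $0\le\omega\le1$ be a measurable sampling mask, and let $\lambda\ge0$. A sparse signal on the network described by $\mathcal K$ can be estimated by solving

$$\min_{x\in L^2}\ g_0(x)+\frac12\int\omega(x-y)^2\,d\mu+\lambda\|x\|_1. \tag{4.1}$$

Take $Ax=A_0x+\omega(x-y)$ and $B=\partial(\lambda\|\cdot\|_1)$.

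**Theorem 4.1.** *Let $1<q<\infty$ and $x_0\in L^2$. Suppose that (4.1) has a solution at finite $L^q$ distance from $x_0$. Then Theorem 3.1 applies to $A/8$ and $B/8$, with constants depending only on $q$.*

Proof. The map $I-\frac12A$ is the average of $I-A_0$ and $x\mapsto x-\omega(x-y)$. Both are $L^\infty$-nonexpansive. The resolvent of $B$ is soft thresholding, which is also $L^\infty$-nonexpansive. □

A general sensing matrix, such as the Gaussian matrices used in [9], need not satisfy Assumption 3.1 (b).

**4.2. Integro-differential equation.** Let $\Omega\subset\mathbb R^d$ be bounded and open, with Lebesgue measure. Let $1<\nu<\infty$, $0\le c_0\in L^\infty$ and $f\in L^2$. Consider the following stationary problem, which contains the generalized Laplacian of [9]:

$$-\operatorname{div}\big[(c_0+|\nabla u|^2)^{(\nu-2)/2}\nabla u\big]+A_0u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{4.2}$$

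Let $h(u)=\frac1\nu\int(c_0+|\nabla u|^2)^{\nu/2}$ on $W_0^{1,\nu}\cap L^2$, and $h=\infty$ elsewhere. Take $Au=A_0u-f$ and $B=\partial h$.

**Theorem 4.2.** *Let $1<q<\infty$ and $x_0\in L^2$. Suppose that (4.2) has a weak solution in $W_0^{1,\nu}\cap L^2$ at finite $L^q$ distance from $x_0$. Then Theorem 3.1 applies to $A/4$ and $B/4$, with constants depending only on $q$.*

Proof. The functional $h$ is proper, convex and lower semicontinuous, and $I-A$ is $L^\infty$-nonexpansive. The corresponding property of $J_r^B$ is classical (see [5]); we recall the argument. Let $u=J_r^By$, $u'=J_r^By'$ and $t=\|y-y'\|_\infty<\infty$. Test the difference of the two resolvent equations with $(u-u'-t)_+$. The gradient term is nonnegative, so $(u-u'-t)_+=0$. Exchanging $u$ and $u'$ gives $\|u-u'\|_\infty\le t$. □

## 5. Examples showing the limits of acceleration

Let $p\ne2$ and $q\in I_p$, and put $\Theta=|1/q-1/2|\,/\,|1/p-1/2|$. All examples have $B=0$ and $r=1$.

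On $\{1,\dots,L\}$ take $\mu(\{k\})=e^{\beta k}$. For $\kappa\ge0$ define

$$(Kx)(k)=\frac{e^{-\beta/2}x(k-1)+e^{\beta/2}x(k+1)}{2\cosh\kappa},\qquad x(0)=x(L+1)=0 .$$

The map $x\mapsto(e^{\beta k/s}x(k))_k$ is an isometry of $L^s(\mu)$ onto $\ell^s$. In these coordinates the two coefficients of $K$ are $e^{\pm\beta(1/s-1/2)}/(2\cosh\kappa)$. In particular, $K$ is symmetric in $L^2$ and has $L^2$ norm less than $1$.

For $q\ne2$, choose $\beta$ so that $\beta(1/q-1/2)=\kappa\Theta$. For $q=2$ we use only $\kappa=\beta=0$. In both cases $|\beta(1/p-1/2)|=\kappa$, so $K$ is an $L^p$ contraction. Thus $A=\frac14(I-K)$, with any constant vector added, satisfies Assumption 3.1 and has exactly one zero.

From now on we use the $\ell^q$ coordinates, in which

$$(Kx)(k)=\frac{e^{\kappa\Theta}x(k-1)+e^{-\kappa\Theta}x(k+1)}{2\cosh\kappa}. \tag{5.1}$$

**Theorem 5.1.** *Let $q\ne2$ lie strictly between $p$ and $p'$, and let $\gamma>\gamma_*$, with $\gamma_*$ as in (1.3). There is $c>0$ with the following property. For every $N\ge1$ there are a finite set $\Omega$ with a measure, a linear $A$ satisfying Assumption 3.1 with $B=0$, $r=1$ and $S=\{0\}$, and a point $x_0\ne0$, such that*

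$$\|Ax\|_q\ge cN^{-\gamma}\|x_0\|_q\qquad\text{for all }x\in x_0+\operatorname{span}\{Ax_0,\dots,A^Nx_0\}.$$

This affine space contains the result of $N$ steps of (1.2) with $x_1=x_0$, for all choices of $\alpha_n,\beta_n,r_n$. The same is true with several inertial terms, restarts or line searches.

For $p=\infty$, the angle $\arcsin\Theta$ is the known sector angle of symmetric Markov generators in $L^q$ [14], [7]. The link between corners of the spectrum and polynomial rates is also classical [22], [18].

Proof. We may assume $\gamma<2$. Then $\vartheta=\pi(1-\gamma/2)$ lies in $(0,\arcsin\Theta)$.

*Step 1: the symbols.* Away from the ends of the path, $I-K$ multiplies the sequence $e^{-\mathrm ik\xi}$ by

$$\Lambda(\kappa,\xi)=1-\frac{\cosh(\kappa\Theta+\mathrm i\xi)}{\cosh\kappa}.$$

The function $\Lambda(\kappa,\kappa s)/\kappa^2$ extends smoothly to $\kappa=0$, with value $\frac12(1-\Theta^2+s^2)-\mathrm i\Theta s$. For $|s|<\sqrt{1-\Theta^2}$, the argument of this value has nonzero derivative in $s$ and covers $(-\arcsin\Theta,\arcsin\Theta)$. By the implicit function theorem, the values of $\Lambda$ include a segment $\Sigma=\{te^{\mathrm i\vartheta}:0\le t\le t_0\}$ with $t_0>0$.

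*Step 2: a Markov inequality of Szegő's type.* Let $\mathcal G$ be the Green function of the complement of $\Sigma\cup\overline\Sigma$ with pole at infinity, where the bar denotes conjugation. Near $0$ this complement consists of two sectors, with openings $2\vartheta<\pi$ and $\gamma\pi>\pi$. Mapping each onto a half-disc and reflecting gives $\mathcal G(\lambda)\le C|\lambda|^{1/\gamma}$ near $0$.

Let $\varphi$ be a real polynomial of degree at most $N+1$. The Bernstein–Walsh inequality [20, Section 5.5] gives
$$|\varphi(\lambda)|\le e^{(N+1)\mathcal G(\lambda)}\max_\Sigma|\varphi|.$$
Cauchy's estimate on a circle of radius comparable to $N^{-\gamma}$ yields

$$|\varphi'(0)|\le CN^\gamma\max_\Sigma|\varphi|.$$

Give this finite-dimensional space of polynomials the norm $\max_\Sigma|\varphi|$. Its dual unit ball is the convex hull of the functionals $\varphi\mapsto\operatorname{Re}(e^{\mathrm it}\varphi(\lambda))$ with $t\in\mathbb R$ and $\lambda\in\Sigma$. Hence there are finitely many points $\Lambda_l=\Lambda(\kappa_l,\xi_l)\in\Sigma$ and weights $\nu_l>0$ of sum $1$ such that, for all these $\varphi$,

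$$|\varphi'(0)|\le CN^\gamma\sum_l\nu_l|\varphi(\Lambda_l)|\le CN^\gamma\Big(\sum_l\nu_l|\varphi(\Lambda_l)|^q\Big)^{1/q}. \tag{5.2}$$

*Step 3: the example.* For each $l$ take two paths of length $L=4(N+1)$ with parameter $\kappa_l$. Let $K$ be the direct sum of all the corresponding operators, and let $A=\frac14(I-K)$. On the two paths with index $l$, let $x_0$ be the real and the imaginary part of $(\nu_l/L)^{1/q}e^{-\mathrm ik\xi_l}$. Then $0<\|x_0\|_q^q\le2$.

For $x$ as in the theorem, $4Ax=\varphi(I-K)x_0$, where $\varphi$ is real, $\deg\varphi\le N+1$ and $\varphi'(0)=1$. At the $L/2$ indices with $N+1<k\le3(N+1)$, the operator $\varphi(I-K)$ multiplies $e^{-\mathrm ik\xi_l}$ by $\varphi(\Lambda_l)$. Therefore

$$\|4Ax\|_q^q\ge2^{-1-q/2}\sum_l\nu_l|\varphi(\Lambda_l)|^q,$$

and (5.2) completes the proof. □

Pointwise operations escape Theorem 5.1, so we finish with a larger class of methods. Following [8], call a method *zero-respecting* if each query point, and the output, vanish wherever $x_0$ and all previously returned values of $A$ vanish. For $B=0$, Algorithm 3.2 has this property. The proof below adapts Nesterov's chain example [16].

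**Theorem 5.2.** *Let $p\ne2$, $q\in I_p$ and $N\ge1$. There is an affine $A$ satisfying Assumption 3.1 with $B=0$, $r=1$ and $S=\{x^*\}$, $x^*\ne0$, for which the following holds. The output $x$ of every zero-respecting method that starts at $x_0=0$ and uses $N$ evaluations satisfies*

$$\|Ax\|_q\ge\frac{\|x^*\|_q}{8(N+1)^2}.$$

*If $q\in\{p,p'\}$, then $A$ can be chosen so that*

$$\|Ax\|_q\ge\frac{\|x^*\|_q}{16(N+1)}.$$

Proof. Let $L=N+1$ and $4Ax=(I-K)x-e_1$, where $e_1$ is the first unit vector in the coordinates of (5.1). Each evaluation reveals at most one new coordinate. Hence the output satisfies $x(L)=0$.

First take $\kappa=0$. Then $x^*(k)=2(1-k/(L+1))$, so $\|x^*\|_q\le2L^{1/q}$. The vector $w(k)=k$ annihilates the first $N$ columns of $I-K$. Thus

$$1=\Big|\sum_kw(k)(4Ax)(k)\Big|\le4L^{1+1/q'}\|Ax\|_q,$$

which gives the first bound.

If $q\in\{p,p'\}$, then $\Theta=1$. Take $e^{2\kappa}=2$, so that $(Kx)(k)=\frac23x(k-1)+\frac13x(k+1)$. Now

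$$x^*(k)=\frac32\cdot\frac{1-2^{k-L-1}}{1-2^{-L-1}},$$

and again $\|x^*\|_q\le2L^{1/q}$. The vector $w(k)=1-2^{-k}$ annihilates the first $N$ columns of $I-K$. Hence $\frac12\le4L^{1/q'}\|Ax\|_q$, which gives the second bound. □

At $q\in\{p,p'\}$, Halpern's iteration attains the order $N^{-1}$ by Lemma 2.1 and [21]. Under Assumption 3.1, the best rate exponent of zero-respecting methods is therefore $1$ at the endpoints of $I_p$ and, up to logarithms, $2$ throughout its interior.
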